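\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\Urs}{\mathcal U^{rs}}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}

\title{\scshape Growing an exponential random graph: asymptotic consistency up to isomorphism at weak coupling}
\author{Claude}
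\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether edge-triangle random graphs of different sizes can be realized as the initial segments of one infinite graph. We work in the uniqueness region of the replica symmetric regime, with triangle parameter $\alpha\neq0$ and limiting edge density $u^*$. For labeled graphs the answer is negative even asymptotically, and for unlabeled graphs it is negative if the laws must match exactly. Our main result is that it becomes positive for unlabeled graphs if a total variation error $e^{-n^c}$ is allowed, provided that $|\alpha|\sqrt{u^*(1-u^*)}$ is below an absolute constant. This condition holds for all small $|\alpha|$, and everywhere in the uniqueness region outside a bounded set. The result extends to the mean-field approximation under the same condition, and to every exponential random graph with small interaction parameters of arbitrary signs. In that generality a restriction is necessary: the strongly repulsive two-star model cannot be grown, although it is replica symmetric. The proof constructs a biased rule for deleting a vertex, by distributing the increments of an edge-exposure martingale among the endpoints of the edges.
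\end{abstract}

\tableofcontents

\section{Introduction}

Exponential random graphs describe networks with clustering by means of a Gibbs measure, whose Hamiltonian rewards or penalizes small subgraphs. They are equilibrium models, defined separately for each number $n$ of vertices. Real networks, however, often reach their size by acquiring vertices. It is natural to ask whether the two descriptions are compatible: can we add one vertex at a time, never changing an old edge, and be in equilibrium at every large size?

Much is known about the individual measures. Their free energy and phase diagram in the replica symmetric regime were found in \cite{CD,RY}, the Glauber dynamics was studied in \cite{BBS,BNN}, and fluctuation results were obtained in \cite{BCM,FLSZ,W1,LSSX}. Relations between different sizes have mostly been discussed in statistics. Shalizi and Rinaldo \cite{SR} showed that exponential families driven by statistics such as the triangle count are not projective, meaning that the model on $n$ vertices is not a marginal of the model on more vertices; see also \cite{SKBS}.

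Our starting point is the work of Magnanini and Passuello \cite{MP} on the edge-triangle model and its mean-field approximation. Their strong laws of large numbers are stated under a measure on infinite graphs having the finite models as marginals \cite[Rem.~2.2]{MP}. For the edge-triangle model with $\alpha\ne0$ there is no such measure. This does not harm the strong laws, which follow from the Borel--Cantelli lemma under any coupling. But the observables in these laws do not depend on the vertex labels, and so a more flexible question arises. \emph{Is there an infinite random graph whose first $n$ vertices span an edge-triangle graph up to isomorphism?} The newest vertex need no longer look like a uniformly chosen one, and its bias may compensate for the lack of projectivity.

We prove that at weak coupling the answer is yes, up to an error $e^{-n^c}$ in total variation (Thm.~\ref{main}). Weak coupling means that $|\alpha|\sqrt{u^*(1-u^*)}$ is below an absolute constant. This covers the uniqueness region outside a bounded set of parameters, hence arbitrarily large $\alpha$. We do not settle the remaining bounded set, which contains the critical point, or the coexistence curve. Neither the error term nor the passage to unlabeled graphs can be avoided (Prop.~\ref{no}). The positive result holds for arbitrary subgraphs when the interaction is small (Thm.~\ref{general}), and it can fail when the interaction is large (Thm.~\ref{star}).

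We know of no earlier result of this kind for dense exponential random graphs. Growth in a non-exchangeable order appears in \cite{JS,HLK}, for models whose edges are independent given latent vertex variables. An analogous growth problem for random trees was solved in \cite{LW}. The closest quantitative result is due to Winstein \cite{W2}: non-critical ferromagnetic models are at Hamming--Wasserstein distance of order $n^{3/2}$, and at total variation distance tending to one, from the corresponding Erd\H os--R\'enyi graph. The obvious candidate for the infinite graph therefore fails.

The proof runs backwards in time. Deleting a uniform vertex gives the wrong law on $n-1$ vertices, and our bound on the error, roughly $n^{-1/2}$, is not summable. The equations for deletion weights that correct this error are linear, and the difficulty is to find a \emph{nonnegative} solution. We write the total correction as a sum of martingale increments, one for each edge, and observe that each increment may be charged to either endpoint. If it is always charged to the endpoint whose account has deviated less, all $n$ accounts stay bounded. This rule, and its analysis level by level, are adapted from balanced allocations \cite{ABKU}; see also the edge orientation problem in \cite{AAN}.

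Sec.~\ref{models} recalls the models and Sec.~\ref{results} states the results. In Sec.~\ref{proofs1} we prove the general criterion for growth. In Sec.~\ref{proofs2} we apply it to the edge-triangle model and its approximation, and we prove the negative results. Sec.~\ref{conj} discusses the open cases.

\section{Models and background}\label{models}

\subsection{Exponential random graphs}

Let $\cE_n$ be the set of two-element subsets of $[n]$. We identify a simple graph on $[n]$ with a vector $x\in\{0,1\}^{\cE_n}$. Fix simple graphs $H_1,\dots,H_k$ without isolated vertices, where $H_1$ is a single edge, and let $t(H,x):=|\hom(H,x)|/n^{|V(H)|}$. For $\bb\in\R^k$, the Hamiltonian and the Gibbs measure are
\begin{equation}\label{ham}
\cH_n(x):=n^2\sum_{i=1}^k\beta_i\,t(H_i,x),\qquad \P_{n;\bb}(x)\propto e^{\cH_n(x)}.
\end{equation}

\subsection{Presentation of the models}

Write $E_n(x)$ and $T_n(x)$ for the numbers of edges and triangles. The \emph{edge-triangle model} $\P_{n;\alpha,h}$ has Hamiltonian $\frac\alpha nT_n+hE_n$. It corresponds to $k=2$, $H_2$ a triangle and $\bb=(h/2,\alpha/6)$.

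\paragraph{Phase diagram.}
Let $I(a):=a\ln a+(1-a)\ln(1-a)$ and
\[
g(a):=\frac\alpha6a^3+\frac h2a-\frac12I(a),\qquad a\in[0,1].
\]
The \emph{uniqueness region} $\Urs$ consists of the pairs $(\alpha,h)$ with $\alpha>-2$ for which $g$ has a single maximizer $u^*$. Its complement in this half-plane is a coexistence curve issuing from the critical point $(27/8,\ln2-3/2)$ \cite{RY}. With $\ell(t):=e^t/(1+e^t)$, we have $u^*=\ell(h+\alpha{u^*}^2)$.

We use the following result \cite[Thms.~3.2, 4.1, 4.2 and 6.2]{CD}. If $(\alpha,h)\in\Urs$ and $\eta>0$, there is $c>0$ such that, for large $n$,
\begin{equation}\label{cut}
\P_{n;\alpha,h}\Big(\max_{S,T\subseteq[n]}\Big|\sum_{i\in S,\,j\in T}(X_{ij}-u^*)\Big|>\eta n^2\Big)\le e^{-cn^2}.
\end{equation}
By the counting lemma, every density $t(H,X)$ then concentrates exponentially at ${u^*}^{|E(H)|}$.

\paragraph{Mean-field approximation.}
The measure $\bar\P_{n;\alpha,h}$ of \cite{BCM,MP} is obtained by replacing $T_n$ with $4E_n^3/(3n^3)$. It is again of the form \eqref{ham}, with $H_2$ the union of three disjoint edges and $\bb=(h/2,\alpha/6)$.

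\paragraph{Repulsive two-star model.}
Take for $H_2$ the path with two edges, and $\bb=(\gamma,-\gamma)$ with $\gamma>0$. We denote this measure by $\P^\star_{n;\gamma}$. Up to an additive constant, its Hamiltonian is
\begin{equation}\label{twostar}
-\gamma V_n(x),\qquad V_n(x):=\frac1n\sum_{v\in[n]}\Big(\deg_x(v)-\frac n2\Big)^2.
\end{equation}
The constant graphon $1/2$ maximizes both this Hamiltonian and the entropy. It is therefore the unique optimizer of the variational problem of \cite{CD} for every $\gamma$.

\subsection{Notation and preliminaries}

We write $x[S]$ for the subgraph induced on $S$, and $x-v$ for the graph obtained by deleting $v$. The isomorphism class of $x$ is $\langle x\rangle$. The total variation distance between the laws of two random variables is denoted by $\TV$.

For a function $\Psi$ of the graph, $D_e\Psi(x)$ is its value with $x_e=1$ minus its value with $x_e=0$. The \emph{local field} at $e$ is $\varphi_e:=D_e\cH_n$. The conditional probability that $e$ is present, given all other edges, is $p_e:=\ell(\varphi_e)$.

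A sequence of nonnegative numbers is \emph{negligible} if it is at most $e^{-n^c}$ for some $c>0$ and all large $n$. A sequence of events is negligible if its probabilities are.

\begin{definition}
Let $X_n$ be a random graph on $[n]$ with law $\mu_n$. The sequence $(\mu_n)$ is \textbf{growable} if there is a random graph $G$ on $\N$ such that $\TV(\langle G_n\rangle,\langle X_n\rangle)$ is negligible, where $G_n:=G[\{1,\dots,n\}]$.
\end{definition}

\section{Main results}\label{results}

\subsection{Edge-triangle model and mean-field approximation}

\begin{theorem}[Growth at weak coupling]\label{main}
There is an absolute constant $\varepsilon_*>0$ such that, if $(\alpha,h)\in\Urs$ and
\begin{equation}\label{weak}
|\alpha|\sqrt{u^*(1-u^*)}\le\varepsilon_*,
\end{equation}
then $(\P_{n;\alpha,h})_n$ and $(\bar\P_{n;\alpha,h})_n$ are growable. Condition \eqref{weak} holds when $|\alpha|\le2\varepsilon_*$, and the subset of $\Urs$ where it fails is bounded.
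\end{theorem}

\begin{corollary}\label{cor}
Let $(\alpha,h)\in\Urs$ satisfy \eqref{weak}.
\begin{itemize}
\item[(a)] There are a random graph $G$ on $\N$ and graphs $X_n$ with law exactly $\P_{n;\alpha,h}$ such that, almost surely, $X_n\cong G_n$ for all large $n$ and $6T_n(G_n)/n^3\to{u^*}^3$.
\item[(b)] There is $c>0$ such that, for all large $n$, all $N\ge n$ and every class $\mathcal C$ of graphs closed under isomorphisms and induced subgraphs,
\[
\P_{N;\alpha,h}(\mathcal C)\le\P_{n;\alpha,h}(\mathcal C)+e^{-n^c}.
\]
\end{itemize}
\end{corollary}

Both relaxations in the definition of growability are needed.

\begin{proposition}\label{no}
Let $(\alpha,h)\in\Urs$ with $\alpha\ne0$, and let $X_n$ have law $\P_{n;\alpha,h}$.
\begin{itemize}
\item[(a)] No random graph $G$ on $\N$ satisfies $\TV(G_n,X_n)\to0$ as labeled graphs.
\item[(b)] For all large $n$, there is no coupling in which $X_{n-1}$ is almost surely isomorphic to an induced subgraph of $X_n$.
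\end{itemize}
\end{proposition}

\subsection{Beyond the edge-triangle model}

Thm.~\ref{main} follows from a criterion valid for all Hamiltonians \eqref{ham}. Set $\lambda:=\sum_{i\ge2}|\beta_i|$.

\begin{theorem}[General criterion]\label{general}
There is $\varepsilon_0>0$, depending only on $H_1,\dots,H_k$, with the following property. Suppose that, for some $\varphi^*\in\R$, the event
\[
\cB_0:=\Big\{\max_{e}|\varphi_e-\varphi^*|>\tfrac12\Big\}
\]
is negligible under $\P_{n;\bb}$, and that $\lambda\sigma\le\varepsilon_0$, where $\sigma^2:=\ell'(\varphi^*)$. Let $X_n$ have law $\P_{n;\bb}$. Then:
\begin{itemize}
\item[(a)] one can choose a random vertex $\mathsf v$, with $\frac1{2n}\le\P(\mathsf v=v\mid X_n)\le\frac3{2n}$ for all $v$, so that $\TV(\langle X_n-\mathsf v\rangle,\langle X_{n-1}\rangle)$ is negligible;
\item[(b)] $(\P_{n;\bb})_n$ is growable.
\end{itemize}
The assumptions hold for every $\beta_1\in\R$ if $\lambda\le\varepsilon_0$.
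\end{theorem}

\begin{theorem}[No growth at strong repulsion]\label{star}
There is $\gamma_0$ such that, for $\gamma\ge\gamma_0$ and all large $n$, in every coupling of $X_n\sim\P^\star_{n;\gamma}$ and $X_{2n}\sim\P^\star_{2n;\gamma}$,
\[
\P(X_n\text{ is isomorphic to an induced subgraph of }X_{2n})\le2e^{-n}.
\]
\end{theorem}

Thus the two-star model \eqref{twostar} is growable for small $\gamma$, while for large $\gamma$ it cannot be grown even with error $o(1)$. Its limiting graphon is the same in both cases.

\section{Proofs: the general criterion}\label{proofs1}

\subsection{Preliminaries}

Throughout this section the assumptions of Thm.~\ref{general} are in force. We take $\lambda>0$, since $\lambda=0$ gives the Erd\H os--R\'enyi graph. We write $\P_n:=\P_{n;\bb}$ and $X:=X_n$.

Constants $C$ and $C_0$ depend only on $H_1,\dots,H_k$. The constants in $O(\cdot)$, and the meaning of ``negligible'' and ``$n$ large'', may also depend on $\bb$ and $\varphi^*$. All estimates are for large $n$ and are uniform in vertices and edges, so polynomially many negligible events may be discarded at once. By Markov's inequality, if $\cB$ is negligible, then so is $\{\P(\cB\mid\cF)>n^{-20}\}$ for any $\sigma$-field $\cF$.

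Define a symmetric matrix indexed by $\cE_n$ by
\[
\kappa_{ef}:=\frac{\one\{e\cap f\ne\emptyset\}}n+\frac1{n^2}.
\]
Its row sums are at most $3$. The number of edges meeting both $e$ and $f$ is at most $2n$, and equals $4$ if $e\cap f=\emptyset$. Hence $\kappa^2\le9\kappa$ entrywise.

Sorting homomorphisms by their image gives
\begin{equation}\label{expand}
\varphi_e(x)=2\beta_1+\sum_Fa_F(n)\sum_{F'\ni e}\ \prod_{g\in F'\setminus\{e\}}x_g .
\end{equation}
Here $F$ runs over the homomorphic images of $H_2,\dots,H_k$, and $F'$ over the copies of $F$ in the complete graph on $[n]$. Writing $|F|$ for the number of vertices, $n^{|F|-2}a_F(n)$ is a fixed polynomial in $1/n$ with coefficients bounded by $C\lambda$. At most $Cn^{|F|-j}$ copies contain $j$ given vertices, so
\begin{equation}\label{field}
|\varphi_e-2\beta_1|\le C_0\lambda,\qquad|D_f\varphi_e|\le C_0\lambda\kappa_{ef}.
\end{equation}
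Since $\sigma\le1/2$, the first bound proves the last sentence of Thm.~\ref{general}: take $\varphi^*=2\beta_1$ and $\varepsilon_0\le1/(2C_0)$.

Because $|(\ln\ell')'|\le1$, we have $\sigma^2/2\le\ell'\le2\sigma^2$ on $[\varphi^*-\frac23,\varphi^*+\frac23]$. If all local fields of $x$ and $x'$ lie in this interval, then
\begin{equation}\label{lip}
|p_g(x)-p_g(x')|\le\theta\sum_f\kappa_{gf}|x_f-x'_f|,\qquad\theta:=2C_0\lambda\sigma^2.
\end{equation}
We take $\varepsilon_0$ so small that $\theta\le1/36$, and set
\[
b:=3\theta\kappa,\qquad R:=\sum_{j\ge0}b^j.
\]
These matrices are symmetric, with row sums at most $1/4$ and $2$ respectively.

\paragraph{Coupling.}
Let $\nu,\nu'$ be positive probability measures on a finite cube, with single-site conditional probabilities $q_g,q'_g$. They admit a coupling $(Y,Y')$ such that
\begin{equation}\label{couple}
\P(Y_g\ne Y'_g)=\E|q_g(Y)-q'_g(Y')|\quad\text{for all }g.
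\end{equation}
Indeed, run the two Glauber dynamics with the same sites and the same uniform variables, and take a stationary law of the pair. This is the coupling behind Dobrushin's comparison method \cite{D}; see \cite{RR} for a related use in exponential random graphs.

\begin{lemma}\label{infl}
Let $\Lambda\subset\cE_n$ and $f\notin\Lambda$. Fix the values $x_\Lambda$ and put $\pi:=\P(\cB_0\mid X_\Lambda=x_\Lambda)$. The laws of $X$ given $X_\Lambda=x_\Lambda$ and $X_f=1$, respectively $X_f=0$, have a coupling $(Y,Y')$ with
\[
\E|p_g(Y)-p_g(Y')|\le2\theta\kappa_{gf}+O(\pi)\quad\text{for all }g\in\cE_n.
\]
The same bound holds for $\P(Y_g\ne Y'_g)$ when $g\ne f$.
\end{lemma}

\begin{proof}
Use \eqref{couple} on the coordinates outside $\Lambda\cup\{f\}$, and let $m_g:=\E|p_g(Y)-p_g(Y')|$. Then $\P(Y_g\ne Y_g')\le m_g$ for $g\ne f$. By \eqref{field}, $p_f$ is bounded away from $0$ and $1$, so each of $Y,Y'$ lies in $\cB_0$ with probability $O(\pi)$. Now \eqref{lip} gives $m_g\le\theta\kappa_{gf}+\theta(\kappa m)_g+O(\pi)$. Iterate this inequality, using $\sum_{j\ge1}\theta^j\kappa^j\le\theta\kappa/(1-9\theta)\le2\theta\kappa$.
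\end{proof}

\subsection{Martingale coefficients}

Number the edges $1,\dots,M$, where $M=\binom n2$. Let $\cF_f$ be generated by the first $f$ edge variables, and define
\begin{gather*}
\xi_f:=X_f-\E[X_f\mid\cF_{f-1}],\qquad s_f:=\E[\xi_f^2\mid\cF_{f-1}],\\
\partial_f\Psi:=\E[\Psi\mid\cF_{f-1},X_f=1]-\E[\Psi\mid\cF_{f-1},X_f=0].
\end{gather*}
Thus $\partial_f\Psi$ is predictable, that is, $\cF_{f-1}$-measurable, and $\Psi-\E\Psi=\sum_f\xi_f\,\partial_f\Psi$. For predictable $A_f$, the Azuma--Hoeffding inequality reads
\begin{equation}\label{azuma}
\P\Big(\Big|\sum_fA_f\xi_f\Big|\ge t,\ \sum_fA_f^2\le z\Big)\le2e^{-2t^2/z}.
\end{equation}

Put $\eta_e:=X_e-p_e$ and $B_{ef}:=\partial_fp_e\in(-1,1)$. The variable $\eta_e$ is centered given all edges other than $e$. Since $\E[X_e\mid\cF_{e-1}]=\E[p_e\mid\cF_{e-1}]$, we have
\begin{equation}\label{eta}
\eta_e=\xi_e-\sum_{f\ge e}B_{ef}\xi_f .
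\end{equation}
Lem.~\ref{infl} gives $|B_{ef}|\le2\theta\kappa_{ef}+O(\P(\cB_0\mid\cF_{f-1}))$. Moreover, $\E[p_f\mid\cF_{f-1}]$ is within $\P(\cB_0\mid\cF_{f-1})$ of the interval $\ell([\varphi^*-\frac12,\varphi^*+\frac12])$. Hence, off a negligible event,
\begin{equation}\label{good}
|B_{ef}|\le b_{ef},\qquad\sigma^2/4\le s_f\le3\sigma^2\qquad\text{for all }e,f.
\end{equation}

\begin{lemma}\label{coef}
Let $|\Psi|\le n^3$, and let $U_g\ge0$ be random variables such that $|D_g\Psi|\le U_g$ for all $g$, off a negligible event $\cB$. Then, off a negligible event depending only on $\cB$,
\begin{equation}\label{coefb}
|\partial_f\Psi|\le8\sum_gR_{fg}\,\E[U_g\mid\cF_{f-1}]+n^{-10}\quad\text{for all }f.
\end{equation}
In particular, if the $U_g$ are deterministic and $w\ge\max\{\|U\|_2,1/n\}$, then
\begin{equation}\label{conc}
\P(|\Psi-\E\Psi|\ge tw)\le2e^{-t^2/200}+\delta_n\quad\text{for all }t>0,
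\end{equation}
where $\delta_n$ is negligible and does not depend on $t$.
\end{lemma}

\begin{proof}
Let $\pi_f:=\P(\cB\cup\cB_0\mid\cF_f)$, a martingale in $f$. Multiply \eqref{eta}, written for the edge $f$, by $\Psi$ and condition on $\cF_{f-1}$. Given the edges other than $f$, the mean of $\Psi\eta_f$ is $p_f(1-p_f)D_f\Psi$. Therefore
\[
s_f\,\partial_f\Psi=\E\Big[p_f(1-p_f)D_f\Psi+\sum_{g\ge f}B_{fg}\,s_g\,\partial_g\Psi\ \Big|\ \cF_{f-1}\Big].
\]
It follows that $y_f:=s_f|\partial_f\Psi|$ satisfies
\[
y_f\le\E\Big[2\sigma^2U_f+\sum_{g\ge f}b_{fg}y_g\ \Big|\ \cF_{f-1}\Big]+O(n^5)\,\pi_{f-1}.
\]
Only indices $g\ge f$ occur, so we may iterate using the tower property. This yields
\[
y_f\le2\sigma^2\sum_gR_{fg}\,\E[U_g\mid\cF_{f-1}]+O(n^5)\,\pi_{f-1}.
\]
Dividing by $s_f$ gives \eqref{coefb} whenever \eqref{good} holds and $\max_f\pi_f\le n^{-20}$. For deterministic $U$, \eqref{coefb} implies $\|\partial\Psi\|_2\le17w$, and \eqref{conc} follows from \eqref{azuma}.
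\end{proof}

\subsection{The error of uniform deletion}

Let $\Q$ be the law of $X-v$, relabeled by $[n-1]$; it does not depend on $v$. The likelihood ratio $L:=\P_{n-1}/\Q$ is invariant under isomorphisms. Set
\[
L_v:=L(X-v),\qquad\tilde L_v:=\min\{L_v,2\},\qquad\bar L:=\E\tilde L_v\le1,\qquad\Phi:=\sum_v(\bar L-\tilde L_v).
\]
If the numbers $L_v/n$ summed to one, they would be perfect deletion probabilities. The centered variable $\Phi$ measures the discrepancy.

Let $\varphi'_e$ denote the local fields of $\cH_{n-1}$. For $v\notin e$ define
\[
\psi_{e,v}(x):=n\big(\varphi_e(x)-\varphi'_e(x-v)\big),\qquad\bar\psi_{e,v}:=\E[\psi_{e,v}\mid X-v],\qquad\Gamma_{e,v}:=\frac{\sqrt n}\lambda|\bar\psi_{e,v}|.
\]

\begin{lemma}\label{gamma}
We have $|\psi_{e,v}|\le C\lambda$, $\E\Gamma_{e,v}^6\le C$ and, everywhere,
\begin{equation}\label{dlog}
|D_e\ln L_v|\le\lambda n^{-3/2}(1+\Gamma_{e,v})=O(1/n).
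\end{equation}
Off a negligible event, $\Gamma_{e,v}\le n^{0.01}$ and $|D_f\Gamma_{e,v}|\le C\sqrt n\,\kappa_{ef}$ for all $f$.
\end{lemma}

\begin{proof}
By \eqref{expand}, $\psi_{e,v}$ is a sum over copies $F'\ni e$. A copy that avoids $v$ has coefficient $n(a_F(n)-a_F(n-1))$, bounded by $C\lambda n^{2-|F|}$. A copy through $v$ has coefficient $na_F(n)$, bounded by $C\lambda n^{3-|F|}$. Counting copies gives $|\psi_{e,v}|\le C\lambda$ and
\begin{equation}\label{dpsi}
|D_f\psi_{e,v}|\le C\lambda\cdot
\begin{cases}
\kappa_{ef}&\text{if }v\notin f,\\
1&\text{if }f=\{v,w\},\ w\in e,\\
1/n&\text{if }f=\{v,w\},\ w\notin e.
\end{cases}
\end{equation}
By exchangeability, there are numbers $0\le m_F\le C$ such that
\[
\E\psi_{e,v}=n\sum_Fm_F\Big[a_F(n)\tbinom{n-2}{|F|-2}-a_F(n-1)\tbinom{n-3}{|F|-2}\Big].
\]
Each bracket is the difference of the values at $1/n$ and $1/(n-1)$ of a polynomial with coefficients bounded by $C\lambda$. Hence $|\E\psi_{e,v}|\le C\lambda/n$.

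If $v\in f$, then $D_f\bar\psi_{e,v}=0$. If $v\notin f$, apply Lem.~\ref{infl} with $\Lambda$ the set of edges that avoid $v$ and differ from $f$. Note that
\[
\sum_{w\in e}\kappa_{\{v,w\}f}\le2\kappa_{ef},\qquad\frac1n\sum_{w\ne v}\kappa_{\{v,w\}f}\le\frac3{n^2}.
\]
Together with \eqref{dpsi}, this gives $|D_f\bar\psi_{e,v}|\le C\lambda\kappa_{ef}+O(\P(\cB_0\mid X_\Lambda))$. Off a negligible event the last term can be absorbed, which proves the bound on $D_f\Gamma_{e,v}$.

Since $\sum_f\kappa_{ef}^2\le18/n$, we can apply \eqref{conc} to $\bar\psi_{e,v}$ with $w=C\lambda/\sqrt n$. We get $\P(\Gamma_{e,v}>1+t)\le2e^{-t^2/C}+\delta_n$. As $\Gamma_{e,v}\le C\sqrt n$ always, this proves both the moment bound and the bound $n^{0.01}$.

Finally, let $y^1,y^0$ be two graphs on $[n]\setminus\{v\}$ that differ only at $e$, with $y^i_e=i$. Then
\[
\frac{\Q(y^1)}{\Q(y^0)}=\E[e^{\varphi_e}\mid X-v=y^0]=\E[e^{-\varphi_e}\mid X-v=y^1]^{-1},\qquad\frac{\P_{n-1}(y^1)}{\P_{n-1}(y^0)}=e^{\varphi'_e(y^0)}.
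\]
Substituting $\varphi_e=\varphi'_e+\psi_{e,v}/n$, we find $D_e\ln L_v=-\bar\psi_{e,v}/n+O(n^{-2})$ for either value of $X_e$. This implies \eqref{dlog}.
\end{proof}

\begin{lemma}\label{ratio}
The sequence $1-\bar L$ is negligible. Off a negligible event, $|\tilde L_v-\bar L|\le n^{-1/4}$ for all $v$.
\end{lemma}

\begin{proof}
We have $|D_e\tilde L_v|\le2|D_e\ln L_v|$, which is at most $4\lambda n^{-1.49}$ off a negligible event. So \eqref{conc}, with $w=4\lambda n^{-0.49}$, gives the second claim. In particular, $\Q(L>2)\le e^{-n^c}$ for some $c>0$.

Since $1-\bar L=\E_\Q(L-2)_+\le\P_{n-1}(L>2)$, we must transfer this estimate to $\P_{n-1}$. Couple $\P_{n-1}$ and $\Q$ as in \eqref{couple}. By \eqref{dlog}, their conditional probabilities differ by $O(1/n)$. Under both laws, all the fields $\varphi'_e$ are within $2/3$ of $\varphi^*$ off a negligible event; for $\Q$ this follows from $|\psi_{e,v}|\le C\lambda$. By \eqref{lip} for $n-1$ vertices, the disagreement probabilities $m_g$ satisfy $\|m\|_\infty\le3\theta\|m\|_\infty+O(1/n)$. The expected number of disagreements is thus $O(n)$. By \eqref{dlog} and Jensen's inequality,
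\[
\E_{\P_{n-1}}\ln L\le\E_\Q\ln L+O(1)\le O(1).
\]
As $L$ has mean one under $\Q$, \eqref{dlog} also shows that $|\ln L|=O(n)$. We may therefore apply \eqref{conc} to $\ln L$ under $\P_{n-1}$, with $w=O(1)$. It shows that $\P_{n-1}(\ln L>n^c/2)$ is negligible. We conclude from
\[
\P_{n-1}(L>2)\le\P_{n-1}(\ln L>n^c/2)+e^{n^c/2}\,\Q(L>2).\qedhere
\]
\end{proof}

The next estimate must be free of logarithmic losses, which is why we use a sixth moment in addition to the maximum.

\begin{lemma}\label{phi}
Off a negligible event, $\|\partial\Phi\|_\infty\le C\lambda n^{-0.49}$ and $\sum_f|\partial_f\Phi|^6\le C\lambda^6/n$.
\end{lemma}

\begin{proof}
Let $\tilde\Gamma_{g,v}:=\min\{\Gamma_{g,v},n^{0.01}\}$. By Lem.~\ref{gamma}, we may apply Lem.~\ref{coef} to $\Phi$ with
\[
U_g:=\frac{2\lambda}{\sqrt n}\cdot\frac1n\sum_{v\notin g}(1+\tilde\Gamma_{g,v}).
\]
This gives the first bound. By Jensen's inequality it also gives
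\[
|\partial_f\Phi|^6\le\frac{C\lambda^6}{n^3}\big(1+\E[Z_f\mid\cF_{f-1}]\big),\qquad Z_f:=\sum_gR_{fg}\,\frac1n\sum_{v\notin g}\tilde\Gamma_{g,v}^6 .
\]
We know that $\E Z_f\le C$. With $\Psi_e:=\sum_{f>e}Z_f$,
\begin{equation}\label{sumZ}
\sum_f\big(\E[Z_f\mid\cF_{f-1}]-\E Z_f\big)=\sum_e\xi_e\,\partial_e\Psi_e .
\end{equation}
Off a negligible event, Lem.~\ref{gamma} gives, for all $e$ and $e'$,
\[
|D_{e'}\Psi_e|\le Cn^{0.05}\sum_g\sqrt n\,\kappa_{ge'}\le Cn^{0.55}.
\]
By Lem.~\ref{coef}, $|\partial_e\Psi_e|\le Cn^{0.55}$ for all $e$, again off a negligible event. Then \eqref{azuma}, with $z=Cn^{3.1}$, shows that \eqref{sumZ} exceeds $n^2$ with negligible probability. Summing over $f$ completes the proof.
\end{proof}

\subsection{Sharing the error among the vertices}

The following proposition is the core of the argument.

\begin{proposition}\label{balance}
If $\varepsilon_0$ is small enough, there are functions $\chi_1,\dots,\chi_n$ of $X$ with $|\chi_v|\le n$ and $\E[\chi_v\mid X-v]=0$ such that, off a negligible event,
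\[
\sum_v\chi_v=\Phi\qquad\text{and}\qquad\max_v|\chi_v|\le\tfrac13 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} For $f=1,\dots,M$ in turn we define a predictable \emph{owner} $\omega(f)\in f$, an amount $W_f$, and coefficients $A_{f,v}$ for $v\in f$. The \emph{account} of $v$ is the martingale
\[
S_v(f):=\sum_{e\le f:\ \omega(e)=v}W_e\xi_e .
\]
The owner of $f$ is the endpoint $v$ with the smaller value of $\max_{0\le j<f}|S_v(j)|$, ties being broken by label. Then we set
\begin{align*}
K_{f,v}&:=\sum_{e<f:\ e\ni v}B_{ef}A_{e,v}&&(v\in[n]),\\
W_f&:=\partial_f\Phi+\sum_{v\notin f}K_{f,v},\\
A_{f,v}&:=\frac{W_f\one\{v=\omega(f)\}+K_{f,v}}{1-B_{ff}}&&(v\in f).
\end{align*}
All these quantities are $\cF_{f-1}$-measurable. Let $\chi^\circ_v:=\sum_{e\ni v}A_{e,v}\eta_e$. By \eqref{eta},
\begin{equation}\label{chi}
\chi_v^\circ=\sum_{f\ni v}(1-B_{ff})A_{f,v}\xi_f-\sum_fK_{f,v}\xi_f=S_v(M)-\sum_{f\not\ni v}K_{f,v}\xi_f .
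\end{equation}
Summing over $v$ gives $\sum_v\chi^\circ_v=\sum_f\xi_f\,\partial_f\Phi=\Phi$. We define
\[
\chi_v:=\sum_{e\ni v}A_{e,v}\one\{|A_{e,v}|\le1\}\,\eta_e .
\]
Clearly $|\chi_v|\le n$. For $e\ni v$, both $A_{e,v}$ and $X-v$ are functions of the edges other than $e$. Hence $\E[\chi_v\mid X-v]=0$.

\emph{Step 2: size of the amounts.} Let $\Omega$ be the event on which \eqref{good} and the bounds of Lem.~\ref{phi} hold. Put $a_f:=\sum_{v\in f}|A_{f,v}|$. On $\Omega$ we have $\sum_v|K_{f,v}|\le(ba)_f$, and so
\[
|W_f|\le|\partial_f\Phi|+(ba)_f,\qquad a_f\le2\big(|\partial_f\Phi|+(ba)_f\big).
\]
The operator norm of $b$ is at most $1/4$ for each norm $\|\cdot\|_q$. Therefore $\|a\|_q\le4\|\partial\Phi\|_q$ and $\|W\|_q\le2\|\partial\Phi\|_q$ for $q\in\{6,\infty\}$. With $J:=n^{-0.48}$, on $\Omega$ we obtain $\|a\|_\infty\le J$ and $\|W\|_\infty\le J$, and in particular $\chi_v=\chi_v^\circ$.

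By H\"older's inequality, on $\Omega$, simultaneously for all $U\subseteq[n]$,
\begin{equation}\label{small}
\sum_{f\subseteq U}s_fW_f^2\le3\sigma^2\Big(\frac{C\lambda^6}n\Big)^{1/3}|U|^{4/3}\le2^{-17}\,n\Big(\frac{|U|}n\Big)^{4/3}.
\end{equation}
The last inequality holds if $\varepsilon_0$ is small enough, and this fixes $\varepsilon_0$.

For $v\notin f$ we have $|K_{f,v}|\le J\sum_{e\ni v}b_{ef}\le J/n$ on $\Omega$. By \eqref{azuma}, the last sum in \eqref{chi} is at most $n^{-0.4}$ in absolute value, off a negligible event. It remains to bound the accounts.

\emph{Step 3: one level.} For $j\ge0$ let $r_j:=\frac14(1-2^{-j})$ and
\[
\tau_{v,j}:=\inf\{f\ge0:|S_v(f)|\ge r_j\},\qquad U_j:=\{v:\tau_{v,j}<\infty\}.
\]
Thus $U_0=[n]$. The choice of the owner has the following consequence:
\begin{equation}\label{key}
\text{if }\omega(f)=v\text{ and }f>\tau_{v,j},\text{ then both endpoints of }f\text{ belong to }U_j.
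\end{equation}

Fix $j$, and put
\[
N_v(f):=S_v(f\wedge\tau_{v,j+1})-S_v(f\wedge\tau_{v,j}),\qquad\Xi(f):=\sum_vN_v(f)^2.
\]
Call $f$ \emph{active} if $\tau_{\omega(f),j}<f\le\tau_{\omega(f),j+1}$; this is a predictable event. The process $\Xi$ changes only at active steps. At such a step $|N_{\omega(f)}(f-1)|\le1/2$, and the increment of $\Xi$ is
\[
\Delta_f=2N_{\omega(f)}(f-1)\,W_f\xi_f+W_f^2\xi_f^2 .
\]
If $|W_f|\le1/2$, then $|\Delta_f|\le\frac32|W_f\xi_f|\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
\[
\E[e^{\Delta_f}\mid\cF_{f-1}]\le\exp(4s_fW_f^2).
\]
So $\exp\big(\Xi(f)-4\sum_{e\le f\text{ active}}s_eW_e^2\big)$, stopped just before the first $f$ with $|W_f|>1/2$, is a supermartingale. By \eqref{key}, active edges are contained in $U_j$. Markov's inequality now shows that on $\Omega$, outside an event of probability at most $e^{-n^{1/4}}$,
\begin{equation}\label{level}
\Xi(M)\le4\sum_{f\subseteq U_j}s_fW_f^2+n^{1/4}.
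\end{equation}

\emph{Step 4: all levels.} Let $j_*:=\lfloor\frac1{11}\log_2n\rfloor$. Off a negligible event, $\Omega$ occurs and \eqref{level} holds for all $j<j_*$. The accounts then have jumps of size at most $J$. Hence, at level $j<j_*$, every $v\in U_{j+1}$ has
\[
|N_v(M)|\ge r_{j+1}-r_j-J\ge2^{-j-4}.
\]
Writing $z_j:=|U_j|/n$, we deduce from \eqref{small} and \eqref{level} that
\[
z_{j+1}\le4^{j+4}\big(2^{-15}z_j^{4/3}+n^{-3/4}\big).
\]
If $z_j\le64^{-j}$, the first term on the right is at most $\frac12\,64^{-j-1}$. So is the second, because $2^{15}\,256^j\le2^{15}n^{8/11}\le n^{3/4}$. By induction $z_{j_*}\le64^{-j_*}$, and thus $|U_{j_*}|\le64\,n^{5/11}$.

A vertex outside $U_{j_*}$ has $|S_v(M)|<1/4$. By \eqref{key}, a vertex of $U_{j_*}$ owns at most $|U_{j_*}|$ edges after time $\tau_{v,j_*}$. Since $5/11<0.48$, such a vertex satisfies
\[
|S_v(M)|\le\tfrac14+J+64\,n^{5/11}J=\tfrac14+o(1).
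\]
Together with \eqref{chi} and Step 2, this gives $|\chi_v|\le1/3$ for all $v$.
\end{proof}

\subsection{Construction of the infinite graph}

\begin{proof}[Proof of Theorem~\ref{general}]
(a) Set $w_v:=1+\tilde L_v-\bar L+\chi_v$. By Lem.~\ref{ratio} and Prop.~\ref{balance}, off a negligible event we have $\sum_vw_v=n$ and $\frac12\le w_v\le\frac32$ for all $v$. When this happens, choose $\mathsf v=v$ with probability $w_v/n$. Otherwise, and also for small $n$, choose $\mathsf v$ uniformly.

Let $\Theta$ be an isomorphism-invariant function of graphs on $n-1$ vertices, with values in $[0,1]$. Since $|w_v|\le n+3$ everywhere, $\E\,\Theta(X-\mathsf v)$ differs by a negligible amount from
\[
\frac1n\sum_v\E[w_v\Theta(X-v)]=\E_\Q\big[(\min\{L,2\}+1-\bar L)\,\Theta\big],
\]
where we used $\E[\chi_v\mid X-v]=0$. The right-hand side is within $1-\bar L$ of $\E_\Q[L\Theta]=\E_{\P_{n-1}}\Theta$. These bounds are uniform in $\Theta$, which proves (a).

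(b) Let $\rho_n$ be the law of $\langle X_n\rangle$, and let $\mathsf K_n$ be the Markov kernel giving the conditional law of $\langle X_n-\mathsf v\rangle$ given $\langle X_n\rangle$. By (a), the total variation distance $\delta_n$ between $\rho_n\mathsf K_n$ and $\rho_{n-1}$ is negligible. Markov kernels contract total variation, so the limits
\[
\nu_n:=\lim_{N\to\infty}\rho_N\mathsf K_N\mathsf K_{N-1}\cdots\mathsf K_{n+1}
\]
exist. They satisfy $\nu_n\mathsf K_n=\nu_{n-1}$, and the distance between $\nu_n$ and $\rho_n$ is at most $\sum_{m>n}\delta_m$, which is negligible.

Kolmogorov's extension theorem now gives random isomorphism classes $(\mathsf G_n)_{n\ge1}$, with marginals $\nu_n$ and backward transitions $\mathsf K_n$. Almost surely, each $\mathsf G_{n-1}$ arises from $\mathsf G_n$ by deleting a vertex. We can therefore choose, recursively, a representative $G_n$ of $\mathsf G_n$ on $[n]$ such that $G_n-n=G_{n-1}$. The union of the $G_n$ is the required graph.
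\end{proof}

\section{Proofs: the specific models}\label{proofs2}

\subsection{Growth of the edge-triangle model and its approximation}

Let $(\alpha,h)\in\Urs$ and write $u:=u^*$. Denote by $e_y(S)$ the number of edges of $y$ inside $S$. Given $X-v=y$, the neighborhood of $v$ equals $S$ with probability proportional to
\begin{equation}\label{row}
\exp\Big(h|S|+\frac\alpha n\,e_y(S)\Big).
\end{equation}
This leads us to the function
\[
r(a):=\frac\alpha2ua^2+ha-I(a),\qquad\text{for which}\qquad r(u)=\frac\alpha6u^3+2g(u).
\]
Its unique maximizer on $[0,1]$ is $u$. For $\alpha\ge0$ this holds because $3ua^2\le u^3+2a^3$ gives $r(a)\le\frac\alpha6u^3+2g(a)$. For $\alpha<0$ it holds because $r$ is strictly concave and $r'(u)=0$.

For $\alpha\ge0$ and away from the critical point, the next estimate is known from \cite{BNN}. We include a short proof, by the same device of removing one vertex.

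\begin{lemma}\label{codeg}
For every $\delta>0$ there is $c>0$ such that, for large $n$, with $\P_{n;\alpha,h}$-probability at least $1-e^{-cn}$ every pair of vertices has between $(u^2-3\delta)n$ and $(u^2+3\delta)n$ common neighbors.
\end{lemma}

\begin{proof}
Let $\nu$ be the law on subsets of $[n]\setminus\{v\}$ with weights $\exp(h|S|+\alpha u|S|^2/(2n))$. By Stirling's formula, $\nu(|S|=an)=\exp(n(r(a)-r(u))+O(\ln n))$. Given its size, $S$ is uniform under $\nu$. Hoeffding's inequality for sampling without replacement then gives $c_\delta>0$ such that, for every fixed $T\subseteq[n]\setminus\{v\}$,
\[
\nu\Big(\big||S\cap T|-u|T|\big|>\delta n\Big)\le e^{-c_\delta n}.
\]
Choose $\eta>0$ with $4|\alpha|\eta\le c_\delta$. By \eqref{cut}, except with probability $e^{-cn^2}$, the graph $y=X-v$ satisfies $|e_y(S)-u|S|^2/2|\le\eta n^2$ for all $S$. For such $y$, the law \eqref{row} has density at most $e^{2|\alpha|\eta n}\le e^{c_\delta n/2}$ with respect to $\nu$.

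Taking $T=[n]\setminus\{v\}$ shows that all degrees are within $\delta n+1$ of $un$, except with exponentially small probability. Taking for $T$ the neighborhood of a vertex $w$ in $y$ then controls the number of common neighbors of $v$ and $w$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We apply Thm.~\ref{general} with $\varphi^*:=h+\alpha u^2$. Then $\sigma^2=u(1-u)$, and $\lambda=|\alpha|/6$ for both models.

In the edge-triangle model, $\varphi_e-h$ is $\alpha/n$ times the number of common neighbors of the endpoints of $e$. So $\cB_0$ is negligible by Lem.~\ref{codeg}. In the mean-field model, $\varphi_e=h+\alpha(2E_n/n^2)^2+O(n^{-2})$. By Stirling's formula, $2E_n/n^2$ takes each of its values $a$ with probability $\exp(n^2(g(a)-g(u))+o(n^2))$, uniformly in $a$. Hence $\cB_0$ is again negligible. This proves growability under \eqref{weak}.

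Since $\sigma\le1/2$, condition \eqref{weak} holds for $|\alpha|\le2\varepsilon_*$. To see that it fails only on a bounded set, let $m:=\min\{u,1-u\}$. The inequality $g(u)\ge(1-u)g(0)+ug(1)$ reads $\alpha(u-u^3)\le-3I(u)$. We have $u-u^3\ge m/2$ and $-I(u)\le m\ln(e/m)$. Thus, for $\alpha>0$,
\[
\sigma^2\le m\le e^{1-\alpha/6},
\]
and \eqref{weak} holds for all large $\alpha$, whatever the value of $h$. For bounded $\alpha$ it holds when $|h|$ is large, because $\sigma^2=\ell'(h+\alpha u^2)\le e^{|\alpha|-|h|}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Given $G$, couple each $\langle G_n\rangle$ maximally with a class having the law induced by $\P_{n;\alpha,h}$, and label that class uniformly at random to obtain $X_n$. Part (a) follows from the Borel--Cantelli lemma and \eqref{cut}. For (b), note that $G_N\in\mathcal C$ implies $G_n\in\mathcal C$.
\end{proof}

\subsection{Labeled growth and exact growth}

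\begin{proof}[Proof of Proposition~\ref{no}]
(a) By \eqref{cut} and exchangeability, the restriction of $X_n$ to a fixed set $[m]$ converges in law to the Erd\H os--R\'enyi graph $G(m,u)$. If $\TV(G_n,X_n)\to0$, then $G$ must therefore have independent edges of probability $u$. It follows that the log-likelihood ratio $\Upsilon_n$ of $\P_{n;\alpha,h}$ with respect to $G(n,u)$ tends to $0$ in probability under $G(n,u)$.

But $\Upsilon_n$ is a polynomial of degree three in independent Bernoulli variables. Its cubic terms give $\E\Upsilon_n^2\ge(\alpha/n)^2\binom n3u^3(1-u)^3\to\infty$. Hypercontractivity \cite[Chap.~10]{OD} gives $\E\Upsilon_n^4\le C_u(\E\Upsilon_n^2)^2$. By the Paley--Zygmund inequality, $\Upsilon_n^2\ge\frac12\E\Upsilon_n^2$ with probability bounded away from zero, a contradiction.

(b) If such a coupling existed, a union bound over the deleted vertex would give $\P_{n-1}(\langle y\rangle)\le n\,\Q(\langle y\rangle)$, that is, $L(y)\le n$ for every $y$. By \eqref{row}, $\ln L(y)$ equals a constant depending on $n$ plus
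\begin{equation}\label{logL}
\Theta_n(y):=\frac{\alpha\,T_{n-1}(y)}{n(n-1)}-\ln\sum_S\exp\Big(h|S|+\frac\alpha n\,e_y(S)\Big).
\end{equation}
We have $\P_{n-1}(L<1/2)\le1/2$. So by \eqref{cut} there are graphs $y_n$ with $L(y_n)\ge1/2$ that converge to the constant $u$ in cut norm. For them,
\[
\Theta_n(y_n)/n\to\tfrac\alpha6u^3-r(u)=-2g(u).
\]
It suffices to find graphs $y'_n$ with $\liminf\Theta_n(y_n')/n>-2g(u)$, since then $L(y_n')$ is exponentially large.

If $\alpha>0$, take the empty graph. The limit is $-\ln(1+e^h)$, and $\ln(1+e^h)=\max_a(ha-I(a))<2g(u)$.

If $\alpha<0$, fix $0<\epsilon<\min\{u,1-u\}$ and split the vertices into two halves. Let $y'_n$ converge in cut norm to the graphon equal to $u-\epsilon$ inside the halves and to $u+\epsilon$ between them. Its triangle density is $u^3-\epsilon^3$. If $S$ contains fractions $a+d$ and $a-d$ of the two halves, then $e_{y'_n}(S)=\frac{n^2}2(ua^2-\epsilon d^2)+o(n^2)$. Since $I''\ge4$, there are at most $\exp(-n(I(a)+2d^2)+o(n))$ such sets. As $|\alpha|\epsilon/2<2$, the logarithm in \eqref{logL} is at most $nr(u)+o(n)$. Hence $\liminf\Theta_n(y'_n)/n\ge-2g(u)+|\alpha|\epsilon^3/6$.
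\end{proof}

\subsection{The repulsive two-star model}

\begin{proof}[Proof of Theorem~\ref{star}]
Let $\P_0$ and $\E_0$ refer to the uniform random graph, and put $z_n(\gamma):=\E_0e^{-\gamma V_n}$. We claim that there is an absolute constant $C$ such that, for $\gamma\ge1$, large $n$ and any $S\subset[2n]$ of size $n$,
\begin{equation}\label{zb}
(C\sqrt\gamma)^{-n}\le z_n(\gamma)\le(C/\sqrt\gamma)^n,\qquad\E_0\big[e^{-\gamma V_{2n}}\mid X[S]\big]\le(C/\sqrt\gamma)^{2n}.
\end{equation}

For the upper bounds, expose the edges vertex by vertex. A $\mathrm{Bin}(j,1/2)$ variable has atoms of size at most $(j+1)^{-1/2}$. Also, $\sum_{i\in\mathbb Z}e^{-\gamma(i+t)^2/n}\le3\sqrt{n/\gamma}$ for all $t$ when $n\ge\gamma$. So a vertex with $j$ unexposed edges contributes a factor at most $3\sqrt{n/(\gamma(j+1))}$, whatever was exposed before. For $z_n(\gamma)$ we multiply these factors over $j=n-1,\dots,0$ and use $n!\ge(n/e)^n$. For the conditional bound we start with the vertices of $S$, each of which has $j=n$. The other vertices then have $j=n-1,\dots,0$.

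For the lower bound we use the enumeration theorem of McKay and Wormald \cite{MW}. It implies that, uniformly over sequences $(d_v)$ with even sum and $|d_v-n/2|\le\sqrt n$, the number of graphs with these degrees is
\[
(\sqrt2+o(1))\exp\Big(\frac14-\frac{\zeta^2}{4q^2(1-q)^2}\Big)\big(q^q(1-q)^{1-q}\big)^{\binom n2}\prod_v\binom{n-1}{d_v}.
\]
Here $\bar d$ is the mean degree, $q:=\bar d/(n-1)$ and $\zeta:=(n-1)^{-2}\sum_v(d_v-\bar d)^2$. Since $\zeta$ is bounded and $q^q(1-q)^{1-q}\ge1/2$, each such sequence has $\P_0$-probability at least $(C\sqrt n)^{-n}$. There are at least $\frac12(n/\gamma)^{n/2}$ sequences with even sum and $|d_v-n/2|\le\sqrt{n/\gamma}$, and each has $\gamma V_n\le n$. This proves \eqref{zb}.

Now let $\gamma\ge2$ and $\mathcal D:=\{y:\gamma V_n(y)\le2An\}$, where $A:=1+\ln(\sqrt2\,C^2)$. By Markov's inequality and \eqref{zb},
\[
\P^\star_{n;\gamma}(\mathcal D^c)\le e^{-An}\,\frac{z_n(\gamma/2)}{z_n(\gamma)}\le e^{-n}.
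\]
On the other hand, for each $S\subset[2n]$ of size $n$,
\[
\P^\star_{2n;\gamma}(X[S]\in\mathcal D)\le C^{4n}\,\P_0(\mathcal D)\le C^{4n}e^{2An}z_n(\gamma)\le\big(C^5e^{2A}/\sqrt\gamma\big)^n.
\]
There are fewer than $4^n$ sets $S$. For large $\gamma$, the probability that $X_{2n}$ has an induced subgraph in $\mathcal D$ is therefore at most $e^{-n}$. Since $\mathcal D$ is invariant under isomorphisms, the theorem follows.
\end{proof}

\section{Conjectures and open cases}\label{conj}

The constant $\varepsilon_*$ given by our proof is small, and we have not tried to optimize it. Thm.~\ref{main} leaves open a bounded part of $\Urs$, which contains the critical point, and it says nothing about the coexistence curve.

\begin{conjecture}
The edge-triangle model is growable at every point of $\Urs$ other than the critical point.
\end{conjecture}

\paragraph{Heuristics.}
The obstruction in Thm.~\ref{star} is entropic. The law of a subgraph on half of the vertices is so far from the smaller model that $4^n$ choices of the subgraph cannot make up the difference. We expect the corresponding distance to stay small in the edge-triangle model. A Gaussian approximation of the sum in \eqref{logL}, which we have not made rigorous, gives
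\[
n\operatorname{Var}(\ln L)\approx\frac12\big(\alpha{u^*}^2(1-u^*)\big)^2+\frac{\alpha^2}6{u^*}^3(1-u^*)^3.
\]
At a maximizer of $g$ one has $\alpha{u^*}^2(1-u^*)\le1/2$. In particular, the right-hand side does not diverge at the critical point, where it equals $7/48$.

For the two-star model, we do not know whether the growable and non-growable values of $\gamma$ are separated by a single threshold.

\begin{thebibliography}{99}\small

\bibitem{AAN} M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman and O. Waarts. Fairness in scheduling. \emph{J. Algorithms} 29 (1998).

\bibitem{ABKU} Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal. Balanced allocations. \emph{SIAM J. Comput.} 29 (1999).

\bibitem{BBS} S. Bhamidi, G. Bresler and A. Sly. Mixing time of exponential random graphs. \emph{Ann. Appl. Probab.} 21 (2011).

\bibitem{BCM} A. Bianchi, F. Collet and E. Magnanini. Limit theorems for exponential random graphs. \emph{Ann. Appl. Probab.} 34 (2024).

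\bibitem{BNN} G. Bresler, D. Nagaraj and E. Nichani. Metastable mixing of Markov chains: efficiently sampling low temperature exponential random graphs. \emph{Ann. Appl. Probab.} 34 (2024).

\bibitem{CD} S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. \emph{Ann. Statist.} 41 (2013).

\bibitem{D} R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. \emph{Theory Probab. Appl.} 15 (1970).

\bibitem{FLSZ} X. Fang, S.-H. Liu, Q.-M. Shao and Y.-K. Zhao. Normal approximation for exponential random graphs. arXiv:2404.01666.

\bibitem{HLK} P. van der Hoorn, G. Lippner and D. Krioukov. Sparse maximum-entropy random graphs with a given power-law degree distribution. arXiv:1705.10261.

\bibitem{JS} S. Janson and S. Severini. An example of graph limits of growing sequences of random graphs. arXiv:1206.4586.

\bibitem{LSSX} S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu. Critical fluctuations in the edge--triangle exponential random graph models. arXiv:2610.41781.

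\bibitem{LW} M. Luczak and P. Winkler. Building uniformly random subtrees. \emph{Random Structures Algorithms} 24 (2004).

\bibitem{MP} E. Magnanini and G. Passuello. Statistics for the triangle density in ERGM and its mean-field approximation. arXiv:2404.10106.

\bibitem{MW} B. D. McKay and N. C. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. \emph{European J. Combin.} 11 (1990).

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{RY} C. Radin and M. Yin. Phase transitions in exponential random graphs. \emph{Ann. Appl. Probab.} 23 (2013).

\bibitem{RR} G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \emph{Ann. Appl. Probab.} 29 (2019).

\bibitem{SKBS} M. Schweinberger, P. N. Krivitsky, C. T. Butts and J. R. Stewart. Exponential-family models of random graphs: inference in finite-, super-, and infinite population scenarios. arXiv:1707.04800.

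\bibitem{SR} C. R. Shalizi and A. Rinaldo. Consistency under sampling of exponential random graph models. \emph{Ann. Statist.} 41 (2013).

\bibitem{W1} V. Winstein. Quantitative central limit theorems for exponential random graphs. arXiv:2507.10531.

\bibitem{W2} V. Winstein. Wasserstein distances between ERGMs and Erd\H os--R\'enyi models. arXiv:2601.14170.

\end{thebibliography}
\end{document}
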